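# The Noise Stability of High-Dimensional Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fractional norms were proposed on the grounds that less concentrated distances give more reliable nearest neighbors. This paper measures reliability directly, as the probability that the nearest neighbor of a random query is unchanged when noise is added to all points. The coordinates are independent and identically distributed, the data and noise have even densities, and the number of points is fixed as the dimension grows. First, under a positivity and integrability condition on the noise, we determine the best limiting probability over all dissimilarities invariant under permutations and sign changes of the coordinates. For normal data with white Gaussian noise, the Euclidean distance attains this optimum and no other fixed finite exponent does. Second, in this normal model, a monotone, homogeneous, permutation-invariant distance does no better than chance in the limit if and only if its relative contrast is of larger order than the Euclidean one. Third, for normal data with power-law noise of tail index $\alpha<2$, every symmetric norm does no better than chance in the limit, whereas every fractional norm with $p<\alpha/2$ does better.

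**Index Terms**—Nearest neighbor search, distance concentration, fractional distances, noise stability, maximal correlation.

## 1 Introduction

Nearest neighbor (NN) methods need a measure of dissimilarity, and in high dimension it is unclear which one to take. With $d$ independent coordinates, the Euclidean distances from a query to the points of a database differ by a relative amount of order $d^{-1/2}$. It is commonly inferred that a slight perturbation will change the NN, and that a less concentrated distance would be safer [2], [3].

François, Wertz, and Verleysen [1] showed that all $p$-norms with fixed finite $p$ concentrate at this rate, and that a small exponent need not improve the constant. They ended by suggesting that the noise should guide the choice: the Euclidean norm for Gaussian noise, a fractional norm for strongly non-Gaussian noise. This raises three questions. Which dissimilarity, $p$-norm or not, gives the NN that best survives a given noise? Does reducing concentration help the NN to survive? Is there a noise for which norms must be abandoned?

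This paper answers them for independent and identically distributed (i.i.d.) coordinates. The main result gives the exact limiting optimum over all coordinate-symmetric dissimilarities, for the class of diffuse noises defined below. For normal data and Gaussian noise, the Euclidean distance is optimal. In that model the second question has the opposite answer to the usual one: among norm-like distances, escaping the $d^{-1/2}$ concentration is *equivalent* to losing the NN entirely. Finally, for normal data with power-law noise, all symmetric norms fail when the tail index is below 2, while suitable fractional norms do not.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results, which are proved in Section 5. Section 6 returns to the choice of the exponent.

## 2 State of the Art

### 2.1 Contrast and Relative Variance

Write $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$, and call it a fractional norm when $p<1$. If $D_{(1)}\le\dots\le D_{(n)}$ are the distances from the query to $n$ points, the *relative contrast* is $RC=D_{(n)}/D_{(1)}-1$. The *relative variance* $RV$ is the standard deviation of a distance divided by its mean.

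Beyer et al. [2] proved that $RV\to0$ forces $RC\to0$, and called such queries unstable. Durrant and Kabán [4] gave a converse. Stability is still defined through contrast in recent work [5]. Aggarwal et al. [3] recommended fractional norms because of their higher contrast on uniform data.

**Theorem 1: François et al. [1].** *For a vector $X$ with i.i.d. coordinates and enough finite moments, the relative variance of $\|X\|_p$ satisfies*
$$\sqrt d\;RV\to\frac{\sqrt{\operatorname{Var}|X_1|^p}}{p\,\mathrm E|X_1|^p}.$$

Biau and Mason [6] gave precise moment conditions and limit laws. Tyukin et al. [7] obtained concentration bounds uniform in $p$. Mirkes et al. [8] found experimentally that higher contrast does not bring better classification.

### 2.2 Distances and Noise

The evidence for fractional norms under impulsive noise in [1], [3], [9] is experimental. Chan and Hall [10] analyzed a thresholded NN classifier for heavy-tailed data. The closest earlier work is that of Vandaele et al. [11]. They studied when Euclidean neighbor relations among given points survive additive noise, and showed that they can survive although the contrast vanishes. To our knowledge, no optimum over general dissimilarities has been determined.

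### 2.3 Noise Stability in Probability

We use hypercontractivity in the following form.

**Theorem 2: Nelson [12].** *Let $G,\tilde G$ be standard normal vectors formed of independent jointly normal pairs of correlation $\rho\in[0,1]$. Then*
$$\|\mathrm E[h(G)\mid\tilde G]\|_{L^2}\le\|h\|_{L^{1+\rho^2}},\qquad \mathrm E[h(G)\tilde h(\tilde G)]\le\|h\|_{L^{1+\rho}}\|\tilde h\|_{L^{1+\rho}}.$$

Borell [13] proved that half-spaces are the most noise-stable sets of given Gaussian measure. The Majority is Stablest theorem [14], [15] extends this to functions of low influence, and our main theorem is a close relative of it when $n=2$. For $n\ge3$, that route leads to the standard simplex problem [16], which we do not use.

We borrow the Gaussian copula and its Taylor expansion from Mossel and Neeman [17] and De, Mossel, and Neeman [18]. The new difficulty is that all candidates share one noisy query. It is handled by the moment argument in Step 3 of Lemma 4.

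Theorem 4 below adapts the principle of Benjamini, Kalai, and Schramm [19], [20] that small influences imply noise sensitivity. It uses the martingale device of Falik and Samorodnitsky [21].

## 3 Similarity Search in Noisy Data

The query $Q$ and the points $X^1,\dots,X^n$, $n\ge2$, are independent vectors of $\mathbb R^d$ whose coordinates are i.i.d. copies of a variable $Z$. Every coordinate of every vector receives an independent additive noise distributed as $\xi$. A tilde marks noisy values, so that $\tilde Z=Z+\xi$. Throughout, $Z$ and $\xi$ have even densities.

The *normal model* has $Z\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. There we put $\rho=(1+\sigma^2)^{-1/2}$.

Let $L(z,y)$ be the density of $(Z,\tilde Z)$ with respect to the product of its marginals. The noise is *diffuse* if, under that product, $L>0$ almost everywhere and $L^t$ is integrable for some $t>2$. Examples are:

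- the normal model, with any $2<t<1+1/\rho$;
- bounded data with Gaussian noise, where $L\le Ce^{C|y|}$;
- bounded or normal data with Cauchy noise, where $L\le C(1+z^2)$.

We consider three nested classes of dissimilarities.

- A *symmetric dissimilarity* is any measurable $D:\mathbb R^d\times\mathbb R^d\to\mathbb R$ with $D(\pi q,\pi x)=D(q,x)$ for every signed permutation matrix $\pi$. The cosine and Canberra distances are examples.
- A *norm-like distance* is $D(q,x)=F(|x_1-q_1|,\dots,|x_d-q_d|)$, where $F$ is positive on $(0,\infty)^d$, nondecreasing in each argument, permutation invariant, and homogeneous of degree one. Examples are all $p$-norms with $0<p\le\infty$, the geometric mean, the median, and the minimum. Homogeneity prevents one from inflating the contrast by a monotone transformation.
- A *symmetric norm* is a norm invariant under signed permutations, applied to $x-q$.

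A dissimilarity may depend on $d$ in any way.

Let $N$ be the index minimizing $D(Q,X^j)$, and $\tilde N$ the index minimizing $\tilde D(\tilde Q,\tilde X^j)$. Unless stated otherwise, $\tilde D=D$. Ties are broken uniformly at random, independently for $N$ and $\tilde N$. They have probability zero for norm-like distances, by homogeneity. The *stability* is $\mathbf P[\tilde N=N]$, and chance level is $1/n$.

The answers involve one function. Take $n$ independent standard bivariate normal pairs of correlation $r$, and let $S_n(r)$ be the probability that the same pair is smallest in both components. This function is continuous, with $S_n(0)=1/n$ and $S_n(1)=1$. For example, $S_2(r)=1-\arccos(r)/\pi$.

## 4 New Theoretical Results

### 4.1 The Most Stable Dissimilarity

Let $\rho_o$ be the supremum of the correlation of $\psi(Z)$ and $\tilde\psi(\tilde Z)$ over odd square-integrable functions $\psi,\tilde\psi$. Let $\rho_e$ be the same supremum over even nonconstant functions. Put
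$$r_*=\max(\rho_o^2,\rho_e).$$

**Lemma 1.** *If the noise is diffuse, then $r_*<1$. Moreover, there is $\theta\in(0,1)$ such that, with $s=2/(1+\theta)$,*
$$\|\mathrm E[h(Y)\mid\tilde Y]\|_{L^2}\le\|h(Y)\|_{L^s}\tag{1}$$
*for every finite family $Y$ of clean coordinates and every $h$. The same holds with $Y$ and $\tilde Y$ exchanged. In the normal model one can take $\theta=\sigma^2/(2+\sigma^2)$.*

**Theorem 3.** *If the noise is diffuse, then for each fixed $n$,*
$$\lim_{d\to\infty}\ \sup_{D,\tilde D}\ \mathbf P[\tilde N=N]=S_n(r_*),$$
*where the supremum is over all pairs of symmetric dissimilarities.*

No continuity, monotonicity, or additivity is assumed, and the dissimilarity used on the noisy data may be tailored to the noise. Yet sums over coordinates suffice to approach the optimum. The value $\rho_o^2$ corresponds to inner products $-\sum_i\psi(q_i)\psi(x_i)$ with $\psi$ odd. The value $\rho_e$ corresponds to scores $\sum_i\psi(x_i)$ with $\psi$ even, which ignore the query. In the normal model the two values coincide, and the Euclidean distance combines both forms.

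**Corollary 1.** *Fix $n$ and $p\in(0,\infty)$.*

a) *In the normal model, the optimum is $S_n(1/(1+\sigma^2))$. The stability of the $p$-norm tends to it if $p=2$, and to a strictly smaller value otherwise.*

b) *For any diffuse noise, if $p<2$ and $Z,\xi$ have finite moments of order $2p$, the limiting stability of the $p$-norm is strictly below the optimum.*

For two points and $\sigma=0.1$, the limiting Euclidean stability is about $0.955$, although the contrast tends to zero.

### 4.2 Impact of Contrast on Stability

Let $\Gamma=\log(D_{(2)}/D_{(1)})$ be the gap between the two nearest clean points. The next bound is nonasymptotic and applies to every way of processing the noisy data.

**Theorem 4.** *Let $Z$ have a log-concave density, let the noise be diffuse, and let $D$ be norm-like. For all $n$, $d$, $K>0$, and every guess $\hat N$ computed from the noisy data,*
$$\mathbf P[\hat N=N]\le\frac1n+\mathbf P\Big[\Gamma<\frac K{\sqrt d}\Big]+\Big(\frac4K\Big)^{\theta/2}.$$

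In the normal model there is a converse.

**Theorem 5.** *In the normal model, for every norm-like distance and every $K>0$ with $12K^2\le\rho^2d$,*
$$\mathbf P[\tilde N=N]\ge\frac1n\Big(1+e^{-6K^2/\rho^2}\,\mathbf P\Big[\Gamma<\frac K{\sqrt d}\Big]^2\Big).$$

**Corollary 2.** *In the normal model, fix $n$ and $\sigma$ and take any sequence of norm-like distances. As $d\to\infty$, the following are equivalent:*

1. *$\sqrt d\,RC\to\infty$ in probability;*
2. *$\sqrt d\,\Gamma\to\infty$ in probability;*
3. *the best probability of recovering $N$ from the noisy data tends to $1/n$;*
4. *$\mathbf P[\tilde N=N]\to1/n$.*

Thus, in this model, any norm-like distance whose contrast is of larger order than the Euclidean one has an NN that is erased by every fixed level of noise, however small.

### 4.3 Heavy-Tailed Noise

**Theorem 6.** *Let $Z$ be standard normal, and let the density of $\xi$ be asymptotic to $c|t|^{-1-\alpha}$ as $|t|\to\infty$, with $c,\alpha>0$. Fix $n$.*

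a) *If $\alpha<2$ and $\tilde D$ is given by any sequence of symmetric norms, then $\mathbf P[\tilde N=N]\to1/n$, whatever dissimilarity defines $N$.*

b) *If $0<p<\min(\alpha/2,2)$, the stability of the $p$-norm has a limit greater than $1/n$. This limit tends to 1 when $\xi$ is multiplied by a factor tending to 0.*

For $\alpha>2$, part b includes the Manhattan norm. The threshold in part a therefore cannot be raised.

## 5 Proofs

### 5.1 Preliminary Lemmas

**Proof of Lemma 1.** For one coordinate, let $Th=\mathrm E[h(Z)\mid\tilde Z]$, with adjoint $T^*$. The kernel $L$ is square integrable, so $T$ is compact. It preserves parity, so its norm on centered functions is $\lambda=\max(\rho_o,\rho_e)$.

By compactness this norm is attained. If $\lambda=1$, a nonconstant $h$ would satisfy $h(Z)=(Th)(\tilde Z)$ almost surely, contradicting $L>0$. Hence $r_*<1$.

The Cauchy–Schwarz inequality gives $\|T^*g\|_{L^t}\le\|L\|_{L^t}\|g\|_{L^2}$. For centered $g$ and $2<u<t$, Hölder's inequality then gives $\|T^*g\|_{L^u}\le\lambda_u\|g\|_{L^2}$, where $\lambda_u\to\lambda$ as $u\downarrow2$. Choose $u$ with $(u-1)\lambda_u^2\le1$. For a constant $c$ and a centered variable $V$, one has [22]
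$$\|c+V\|_{L^u}^2\le c^2+(u-1)\|V\|_{L^u}^2.$$
So $T^*$ is a contraction from $L^2$ to $L^u$. Duality gives (1) for one coordinate.

The argument is symmetric in $Z$ and $\tilde Z$, and such inequalities extend to independent coordinates by tensorization [23]. The normal case is Theorem 2. □

**Lemma 2.** *Let $D(q,x)=\sum_i\varphi(q_i,x_i)$ and $\tilde D(q,x)=\sum_i\tilde\varphi(q_i,x_i)$, with square-integrable summands. Suppose that*
$$h=\varphi(Q_1,X^1_1)-\mathrm E[\varphi(Q_1,X^1_1)\mid Q_1]$$
*and its noisy analogue $\tilde h$ are nonzero and have correlation $r$. Then $\mathbf P[\tilde N=N]\to S_n(r)$.*

**Proof.** Subtracting the conditional means changes all $n$ scores by the same amount, so it does not affect $N$ or $\tilde N$. The centered summands of different points are uncorrelated. Apply the central limit theorem in $\mathbb R^{2n}$. The limiting scores have no ties. □

A *copula* is the joint distribution function of two uniform variables. The probability that, among $n$ independent pairs with copula $C$, the same pair is largest in both components is $s_n(C)=n\int C^{n-1}dC$. Let $J_r$ be the copula of a normal pair of correlation $r$, so that $S_n(r)=s_n(J_r)$.

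**Lemma 3.** *If two copulas satisfy $C\le C'+\eta$ with $\eta\ge0$, then $s_n(C)\le s_n(C')+n^2\eta$. Also, $S_n$ is strictly increasing.*

**Proof.** First, $C^{n-1}\le C'^{\,n-1}+(n-1)\eta$. Next, $C'^{\,n-1}$ is the distribution function of a random pair $(V,\tilde V)$, so
$$\int C'^{\,n-1}dC=\mathrm E[1-V-\tilde V+C(V,\tilde V)]\le\int C'^{\,n-1}dC'+\eta.$$
This proves the inequality. Finally, $\partial J_r/\partial r$ is a bivariate normal density, so $J_r<J_{r'}$ on $(0,1)^2$ for $-1<r<r'<1$. For these two copulas the first step is strict with $\eta=0$. □

### 5.2 Proof of Theorem 3

The main step is an inequality of Borell's type that holds conditionally on both versions of the query. Write $X$ for one database point.

**Lemma 4.** *Let the noise be diffuse, $r_*<r<1$, and $a,b\in[0,1]$. Let $f,g:\mathbb R^d\times\mathbb R^d\to[0,1]$ be invariant under simultaneous signed permutations, with $\mathrm Ef(q,X)=a$ and $\mathrm Eg(q,\tilde X)=b$ for all $q$. Then, uniformly in $f$ and $g$ as $d\to\infty$,*
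$$\mathrm E\Big(\mathrm E[f(Q,X)g(\tilde Q,\tilde X)\mid Q,\tilde Q]-J_r(a,b)\Big)_+\to0.$$

#### 5.2.1 Proof of Lemma 4

Write $J=J_r$. Fix $\varepsilon,\tau\in(0,1/2)$ and an even integer $m\ge2$, and put
$$\delta=r/m^2,\qquad\zeta=(\tau d\delta^2)^{-\theta/2}.$$
Replace $f$ by $\varepsilon+(1-2\varepsilon)f$, and likewise $g$, $a$, and $b$. Copulas are 1-Lipschitz in each variable, so this changes the quantity to be bounded by at most $4\varepsilon$. Let $M$ bound the second and third partial derivatives of $J$ on $[\varepsilon,1-\varepsilon]^2$.

**Step 1: Revealing coordinates.** For $S\subset\{1,\dots,d\}$, put
$$f_S=\mathrm E[f\mid Q,X_S],\qquad g_S=\mathrm E[g\mid\tilde Q,\tilde X_S].$$
Until Step 5, fix $S$ with $|S|<(1-\tau)d$, and let the index $i$ range outside $S$. Put $Y=(Q,X_S)$, and let $\mathrm E_*$ denote expectation given $(Y,\tilde Y)$. Define
$$\Delta_i=f_{S\cup\{i\}}-f_S,\qquad\tilde\Delta_i=g_{S\cup\{i\}}-g_S.$$
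These are functions of $(Y,X_i)$ and $(\tilde Y,\tilde X_i)$, respectively.

For a family $u=(u_i)$, write $|u|_*^2=\sum_i\mathrm E_*u_i^2$. Given $Y$, the $\Delta_i$ are centered, mutually orthogonal projections of $f$. Hence $|\Delta|_*\le1$. Permutation invariance then gives $\mathrm E\Delta_i^2\le1/(\tau d)$. The same holds for $\tilde\Delta$.

**Step 2: Large increments.** Put $\Delta_i'=\Delta_i\mathbf 1\{|\Delta_i|\le\delta\}$ and $\Delta_i''=\Delta_i-\Delta_i'$, and likewise with tildes. Since $\mathbf P[|\Delta_i|>\delta]\le1/(\tau d\delta^2)$ and $1/s-1/2=\theta/2$, Hölder's inequality gives $\|\Delta_i''\|_{L^s}\le\zeta\|\Delta_i\|_{L^2}$.

Apply (1) to $|\Delta_i''|$ and to $\mathrm E_*|\Delta_i''|$, and use the Cauchy–Schwarz inequality. This yields
$$\sum_i\mathrm E|\Delta_i''\tilde\Delta_i|\le\zeta,\qquad\sum_i\mathrm E\big[\mathrm E_*|\Delta_i''|\;\mathrm E_*|\tilde\Delta_i|\big]\le\zeta.\tag{2}$$
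Symmetrically, $\sum_i\mathrm E|\Delta_i\tilde\Delta_i''|\le\zeta$.

**Step 3: Small increments.** We claim that
$$\mathrm E\Big(\sum_i\mathrm E_*[\Delta_i'\tilde\Delta_i']-r|\Delta'|_*|\tilde\Delta'|_*\Big)_+\le\zeta+\frac4m.\tag{3}$$

As a function of $X_i$, decompose $\Delta_i'=c_i+e_i+o_i$ into its constant, centered even, and odd parts. Do the same for $\tilde\Delta_i'$. Since $(Z,\tilde Z)$ and $(-Z,-\tilde Z)$ have the same law,
$$\mathrm E_*[\Delta_i'\tilde\Delta_i']=c_i\tilde c_i+\mathrm E_*[e_i\tilde e_i]+\mathrm E_*[o_i\tilde o_i].$$
We have $c_i=-\mathrm E_*\Delta_i''$, so (2) gives $\sum_i\mathrm E|c_i\tilde c_i|\le\zeta$. Since $\rho_e\le r$, the even parts contribute at most $r|e|_*|\tilde e|_*$.

For the odd parts, the direct bound has constant $\rho_o$. We need a second factor $\rho_o$, which will come from the query. Define
$$A_i(Y,X_i)=\frac{o_i}{\max(|o|_*,\sqrt\delta)},\qquad\Theta=\sum_i\mathrm E_*[A_i\tilde A_i],$$
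with $\tilde A_i$ defined likewise. The weights $w_i=\mathrm E_*A_i^2$ satisfy $\sum_iw_i\le1$ and $w_i\le\delta$.

By sign invariance, $\Delta_i'$ is unchanged when $Q_i$ and $X_i$ change sign together. It is also even in $Q_k$ for each $k\notin S\cup\{i\}$, because $X_k$ has been integrated out. Therefore $A_i$ is odd in $X_i$, odd in $Q_i$, and even in every other $Q_k$ with $k\notin S$.

Take fresh independent copies $(Z_l,\tilde Z_l)$, $l\le m$, of $(Z,\tilde Z)$. For $\mathbf i=(i_1,\dots,i_m)$, put $A_{\mathbf i}=\prod_lA_{i_l}(Y,Z_l)$, and likewise $\tilde A_{\mathbf i}$. Then
$$\mathrm E\Theta^m=\sum_{\mathbf i}\mathrm E[A_{\mathbf i}\tilde A_{\mathbf i}].$$

Let $k(\mathbf i)$ count the positions that repeat an earlier index. At least $m-2k(\mathbf i)$ indices occur exactly once. The function $A_{\mathbf i}$ is odd in $Q_i$ for each such index, and odd in each of the $m$ variables $Z_l$.

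Conditional expectation given the noisy variables is a tensor product of copies of $T$. Each factor has norm 1, and norm at most $\rho_o\le\sqrt r$ on odd functions. Consequently,
$$|\mathrm E[A_{\mathbf i}\tilde A_{\mathbf i}]|\le r^{m-k(\mathbf i)}\,\frac{\mathrm EA_{\mathbf i}^2+\mathrm E\tilde A_{\mathbf i}^2}2.$$
Now $\mathrm E[A_{\mathbf i}^2\mid Y]=\prod_lw_{i_l}$. Summing successively over $i_m,\dots,i_1$ gives
$$\sum_{\mathbf i}r^{-k(\mathbf i)}\prod_lw_{i_l}\le(1+m\delta/r)^m\le3.$$
The same holds with tildes, so $\mathrm E\Theta^m\le3r^m$. Since $(y-1)_+\le y^m/m$ for all real $y$, we obtain $\mathrm E(\Theta-r)_+\le3/m$.

Undoing the normalization, and using $|o|_*,|\tilde o|_*\le1$,
$$\sum_i\mathrm E_*[o_i\tilde o_i]\le r|o|_*|\tilde o|_*+\sqrt\delta+(\Theta-r)_+.$$
Finally, $\sqrt\delta\le1/m$ and $|e|_*|\tilde e|_*+|o|_*|\tilde o|_*\le|\Delta'|_*|\tilde\Delta'|_*$. This proves (3).

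**Step 4: Taylor expansion.** Let $\Phi$ be the standard normal distribution function, and let $\omega$ be the bivariate normal density of correlation $r$ at $(x,y)$. At the point $(\Phi(x),\Phi(y))$, differentiation gives
$$J_{11}=-\frac{r\omega}{\Phi'(x)^2},\qquad J_{22}=-\frac{r\omega}{\Phi'(y)^2},\qquad J_{12}=\frac{\omega}{\Phi'(x)\Phi'(y)}.$$
So $J$ is concave in each variable, $J_{12}>0$, and for all real $u,v$,
$$\tfrac12J_{11}u^2+\tfrac12J_{22}v^2+rJ_{12}uv\le0.\tag{4}$$

Split an increment of $J$ into two one-variable increments and the integral of $J_{12}$ over a rectangle. Use Taylor's formula for small increments. For large ones, use concavity and $|J_{12}|\le M$. With derivatives evaluated at $(f_S,g_S)$, this gives
$$\begin{aligned}J(f_S+\Delta_i,g_S+\tilde\Delta_i)-J(f_S,g_S)\le{}&J_1\Delta_i+J_2\tilde\Delta_i\\&+\tfrac12J_{11}\Delta_i'^2+\tfrac12J_{22}\tilde\Delta_i'^2+J_{12}\Delta_i'\tilde\Delta_i'\\&+M\delta(\Delta_i^2+\tilde\Delta_i^2)+M|\Delta_i''\tilde\Delta_i|+M|\Delta_i\tilde\Delta_i''|.\end{aligned}$$
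Apply $\mathrm E_*$ and sum over $i$. The linear terms vanish. By (2), (3), (4), and $2\delta\le1/m$,
$$\mathrm E\Big(\sum_i\mathrm E_*\big[J(f_{S\cup\{i\}},g_{S\cup\{i\}})-J(f_S,g_S)\big]\Big)_+\le M\Big(\frac5m+3\zeta\Big).\tag{5}$$

**Step 5: Summation.** Let $R_k$ be the average of $\mathrm E[J(f_S,g_S)\mid Q,\tilde Q]$ over all sets $S$ of size $k$. Then $R_0=J(a,b)$. Put $k_0=\lceil(1-\tau)d\rceil$. Adding a uniformly chosen new index to a uniform set of size $k$ gives a uniform set of size $k+1$. So (5) yields
$$\mathrm E(R_{k_0}-R_0)_+\le M\Big(\frac5m+3\zeta\Big)\sum_{k<k_0}\frac1{d-k}\le\frac M\tau\Big(\frac5m+3\zeta\Big).$$

It remains to account for the unrevealed coordinates. Condition on $(Q,\tilde Q)$, and take the orthogonal (Hoeffding) decompositions $f=\sum_Bf^B$ and $g=\sum_Bg^B$ in the coordinates of $X$ and $\tilde X$ [23]. Components with different index sets are uncorrelated, and
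$$|\mathrm E[f^Bg^B]|\le r^{|B|/2}\|f^B\|_{L^2}\|g^B\|_{L^2}.$$
Also $f_S=\sum_{B\subset S}f^B$, and a uniform set $S$ of size $k_0$ fails to contain $B$ with probability at most $\tau|B|$. Since $J(u,v)\ge uv$,
$$\mathrm E[fg\mid Q,\tilde Q]\le R_{k_0}+\tau\max_kkr^{k/2}\le R_{k_0}+\frac{\tau}{1-\sqrt r}.$$

The quantity in the lemma is therefore at most
$$4\varepsilon+\frac{\tau}{1-\sqrt r}+\frac M\tau\Big(\frac5m+3\zeta\Big).$$
Let $d\to\infty$, then $m\to\infty$, and then $\varepsilon,\tau\to0$. □

#### 5.2.2 Completion of the Proof

Given $Q=q$, replace the score $t=D(q,X^j)$ by
$$U^j=\mathbf P[D(q,X)>t]+V^j\,\mathbf P[D(q,X)=t],$$
where the $V^j$ are independent uniform variables. Then $U^j$ is uniform given $Q$, and maximizing it realizes $N$ with its random tie-breaking. Define $\tilde U^j$ in the same way, with new uniform variables.

Given $(Q,\tilde Q)$, the pairs $(U^j,\tilde U^j)$ are i.i.d. with some random copula $C$. Thus $\mathbf P[\tilde N=N]=\mathrm Es_n(C)$.

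Fix $r\in(r_*,1)$. Lemma 4 applies to $f(q,x)=\mathbf P[U^1\le a\mid Q=q,X^1=x]$ and to its noisy analogue at level $b$. It gives $\mathrm E(C(a,b)-J_r(a,b))_+\to0$, uniformly in $D,\tilde D$. Copulas are 1-Lipschitz in each variable, so finite grids of arbitrarily small mesh give
$$\mathrm E\sup_{a,b}\big(C(a,b)-J_r(a,b)\big)_+\to0.$$
By Lemma 3, the upper limit of the supremum in Theorem 3 is at most $S_n(r)$. Let $r\downarrow r_*$.

For the lower bound, use Lemma 2. Odd functions $\psi,\tilde\psi$ of correlation $\lambda$, with $\varphi(q,x)=-\psi(q)\psi(x)$ and likewise $\tilde\varphi$, give $r=\lambda^2$. Even functions of correlation $\lambda$, with $\varphi(q,x)=\psi(x)$, give $r=\lambda$. Take suprema. □

### 5.3 Proof of Corollary 1

By Lemma 2 with $\varphi(q,x)=\tilde\varphi(q,x)=|x-q|^p$, the limiting stability has the form $S_n(r_p)$.

**Part a.** Rescale the noisy data by $\rho$, which does not change $\tilde N$. The orthonormal Hermite polynomial $H_k$ is then an eigenfunction of $T$ with eigenvalue $\rho^k$. So $\rho_o=\rho$ and $\rho_e=r_*=\rho^2$.

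Expand $|t|^p=\sum_ka_kH_k(t)$, where only even $k$ occur. Since $\mathrm E[H_k((X_1-Q_1)/\sqrt2)\mid Q_1]=2^{-k/2}H_k(-Q_1)$,
$$r_p=\frac{\sum_{k\ge2}a_k^2(1-2^{-k})\rho^k}{\sum_{k\ge2}a_k^2(1-2^{-k})}.\tag{6}$$
This is at most $\rho^2$. Equality holds exactly when $|t|^p$ is a quadratic polynomial, that is, when $p=2$.

**Part b.** Since $Z$ and $Z+\xi$ are dependent, $r_*>0$. The function $h(q,x)$ of Lemma 2 is centered in $x$ and invariant under a simultaneous sign change. So it is the sum of a function odd in both variables and a function even in both and centered in $x$. On this space, $T\otimes T$ has norm $r_*$.

If $r_p=r_*$, then $h$ is an eigenvector of $T^*T\otimes T^*T$ with eigenvalue $r_*^2$. By compactness, that eigenspace is spanned by finitely many products. Hence $|x-q|^p$ is a kernel of finite rank. There is then a bounded, centered, nonzero $u$ with
$$\mathrm E\big[|Z-Z'|^pu(Z)u(Z')\big]=0,$$
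where $Z'$ is an independent copy of $Z$.

But for $0<p<2$,
$$|t|^p=c_p\int_0^\infty(1-\cos vt)\,v^{-1-p}\,dv,\qquad c_p>0.\tag{7}$$
So this expectation equals $-c_p\int_0^\infty|\mathrm E[u(Z)e^{ivZ}]|^2v^{-1-p}dv$, which is negative. Therefore $r_p<r_*$, and Lemma 3 concludes. □

### 5.4 Proof of Theorem 4

**Step 1: One coordinate has little effect.** Let $W$ be the vector of absolute coordinate differences between a point and the query, and let $\ell=\log F$. If $W^{(i)}$ is obtained by redrawing coordinate $i$, we claim that
$$\mathrm E|\ell(W)-\ell(W^{(i)})|\le2/d.\tag{8}$$

Monotonicity and homogeneity make $y\mapsto\ell(e^{y_1},\dots,e^{y_d})$ 1-Lipschitz for the maximum norm. So $\ell$ is differentiable almost everywhere, with $\partial_i\ell\ge0$ and $\sum_iw_i\partial_i\ell=1$. By symmetry, $\mathrm E[W_i\partial_i\ell(W)]=1/d$.

Let $H$ be the distribution function of $W_i$. Its density is log-concave, so $-\log(1-H)$ is convex, and it vanishes at 0. Wherever $H<1$, it follows that
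$$H(w)\le-\log(1-H(w))\le\frac{wH'(w)}{1-H(w)}.$$
For a nondecreasing, locally Lipschitz function $u$ and an independent copy $W_i'$, this gives
$$\mathrm E|u(W_i)-u(W_i')|=2\int_0^\infty u'H(1-H)\le2\,\mathrm E[W_iu'(W_i)].$$
Apply this to $\ell$ with the other coordinates fixed to obtain (8).

**Step 2: Small effects are erased by noise.** Call *column $i$* the $i$th coordinates of all $n+1$ vectors. Let $f$ be a bounded function of the clean data, and let $f^{(i)}$ be its value after column $i$ is redrawn. Let $\Delta_i$ now denote the martingale differences of $f$ along the columns, and $T$ the conditional expectation given all noisy data.

The $T\Delta_i$ are orthogonal, and $\|\Delta_i\|_{L^1}\le\mathrm E|f-f^{(i)}|$. By (1) and two applications of Hölder's inequality,
$$\operatorname{Var}(Tf)\le\sum_i\|\Delta_i\|_{L^1}^{2\theta}\|\Delta_i\|_{L^2}^{2-2\theta}\le\Big(\sum_i\big(\mathrm E|f-f^{(i)}|\big)^2\Big)^\theta(\operatorname{Var}f)^{1-\theta}.\tag{9}$$

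**Step 3: Application to the NN.** Put $h=K/\sqrt d$, $\ell_j=\log D(Q,X^j)$, and
$$f_j=\min\Big\{1,\ h^{-1}\big(\min_{k\ne j}\ell_k-\ell_j\big)_+\Big\}.$$
Then $\mathbf 1\{N=j,\ \Gamma\ge h\}\le f_j\le\mathbf 1\{N=j\}$. So the mean and the variance of $f_j$ are at most $1/n$.

At most one $f_j$ is nonzero on any data set. Hence
$$\sum_j|f_j-f_j^{(i)}|\le\frac2h\sum_k|\ell_k-\ell_k^{(i)}|.$$
By (8) and exchangeability of the points, $\mathrm E|f_j-f_j^{(i)}|\le4/(hd)$. Then (9) gives $\sum_j\operatorname{Var}(Tf_j)\le(16n/K^2)^\theta$, and so
$$\mathbf P[\hat N=N,\ \Gamma\ge h]\le\mathrm E\max_jTf_j\le\frac1n+\Big(\frac{16n}{K^2}\Big)^{\theta/2}.$$
This proves the theorem when $n\le K/4$.

When $n>K/4$, apply (1) directly:
$$\mathbf P[\hat N=N]\le\Big(\sum_j\|T\mathbf 1\{N=j\}\|_{L^2}^2\Big)^{1/2}\le n^{-\theta/2}\le(4/K)^{\theta/2}.\qquad\square$$

### 5.5 Proof of Theorem 5 and Corollary 2

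Let $f=\mathbf 1\{N=1\}$, viewed as a function on $\mathbb R^{(n+1)d}$. With $G$ standard normal, put $u(y)=\mathrm Ef(\sqrt\rho\,y+\sqrt{1-\rho}\,G)$. After rescaling, the clean and noisy data are standard normal with correlation $\rho$. So
$$\mathbf P[\tilde N=N]=n\,\mathrm Eu(G)^2=\frac1n+n\operatorname{Var}u(G).\tag{10}$$

Put $h=K/\sqrt d$, and move $X^1$ to $Q+e^{-h}(X^1-Q)$. This multiplies its distance by $e^{-h}$. The point is now nearest if it was nearest before, or if it was second and $\Gamma<h$. So the mean of $f$ becomes at least $(1+\mathbf P[\Gamma<h])/n$.

With $b=1-e^{-h}\le h$, each pair $(Q_i,X^1_i)$ now has covariance $I+\rho B$, where
$$B=\frac1\rho\begin{pmatrix}0&b\\ b&-2b(1-b)\end{pmatrix},\qquad\operatorname{tr}B^2\le\frac{6h^2}{\rho^2}\le\frac12.$$
Let $\Lambda$ be the likelihood ratio, with respect to the standard normal law, of the law in which these pairs have covariance $I+B$. The new mean of $f$ is $\mathrm E[u(G)\Lambda(G)]$. A Gaussian integral gives
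$$\mathrm E\Lambda(G)^2=\det(I-B^2)^{-d/2}\le e^{d\operatorname{tr}B^2}\le e^{6K^2/\rho^2}.$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}u(G)\ge e^{-6K^2/\rho^2}\mathbf P[\Gamma<h]^2/n^2$. With (10), this proves Theorem 5. □

We turn to Corollary 2. Theorem 4 gives $2\Rightarrow3$, equation (10) gives $3\Rightarrow4$, and Theorem 5 gives $4\Rightarrow2$. Since $\Gamma\le RC$, we also have $2\Rightarrow1$.

For $1\Rightarrow2$, fix $K$ and cut the line into intervals of length $h=K/\sqrt d$. Let $\pi_k$ be the probability that $\ell_1$ falls in interval $k$, and let $\pi_*=\max_k\pi_k$. The $\ell_j$ are i.i.d. given $Q$, so Jensen's inequality gives
$$\pi_*^n\le\mathbf P[\log(1+RC)\le h]\to0.$$
The vectors $X^1-Q$ and $X^2-Q$ have correlation $1/2$. By Theorem 2,
$$\mathbf P[|\ell_1-\ell_2|<h]\le\sum_{|k-l|\le1}(\pi_k\pi_l)^{2/3}\le3\pi_*^{1/3}\to0.$$
A union bound over pairs gives $\mathbf P[\Gamma<h]\to0$. □

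### 5.6 Proof of Theorem 6

**Part a.** Since $\alpha<2$, we can choose $\gamma\in[1/2,1]$ with $1/(1+\alpha)<\gamma<1/\alpha$. Then choose $\beta$ with $\max(\gamma,1/(2\alpha))<\beta<1/\alpha$, and put $b=d^\beta$. Let $\|\cdot\|$ be the symmetric norm and $\Xi$ a noise vector.

**Step 1: One outlier hides a displacement.** Let $I$ be a set of at most $d/2$ indices. Let $x,y\in\mathbb R^d$ agree on $I$, have coordinates of modulus at most $2b$ outside $I$, and satisfy $\|x-y\|_1\le b$. We claim that, uniformly in $I$, $x$, $y$, and the norm,
$$\sup_t\big|\mathbf P[\|x+\Xi\|\le t]-\mathbf P[\|y+\Xi\|\le t]\big|\to0.\tag{11}$$

Let $M_1>M_2$ be the two largest values of $|\Xi_i|$ outside $I$. Form $\Xi^*$ by increasing the modulus $M_1$ by $b$, keeping its sign.

Since $\beta<1/\alpha$, we have $M_2/b\to\infty$ in probability. Condition on the position and sign of the largest coordinate and on all other coordinates. By Scheffé's lemma, the density of $M_1/M_2$ tends in $L^1$ to $\alpha v^{-1-\alpha}\mathbf 1\{v>1\}$ as $M_2\to\infty$. Translation is continuous in $L^1$, so the total variation distance between the laws of $\Xi^*$ and $\Xi$ tends to zero. Also $\mathbf P[M_1\ge M_2+4b]\to1$.

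On this last event, the modified coordinate is the largest in modulus of $y+\Xi$ outside $I$, and it has the sign of the noise. So, outside $I$, the sum of the $k$ largest moduli of $y+\Xi^*$ exceeds that of $y+\Xi$ by exactly $b$, for each $k\ge1$. It is therefore at least the corresponding sum for $x+\Xi$.

The vectors agree on $I$, so $|y+\Xi^*|$ weakly majorizes $|x+\Xi|$. Symmetric norms are monotone for this order [24], and hence $\|x+\Xi\|\le\|y+\Xi^*\|$. This gives one side of (11). Exchanging $x$ and $y$ gives the other.

**Step 2: Redrawing the data.** Let $\Xi^0$ be the noise of the query and $I=\{i:|\Xi^0_i|>b\}$. Form $X'^j$ from $X^j$ by redrawing its coordinates outside $I$. For a fixed $j$, put $x=X^j-\tilde Q$ and $x'=X'^j-\tilde Q$.

Rearrange the coordinates of $x'$ outside $I$ into the same order as those of $x$, and call the result $y$. For fixed $x'$ and $y$, the variables $\|y+\Xi\|$ and $\|x'+\Xi\|$ have the same law. Moreover,
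$$\|x-y\|_1=\int|V(t)|\,dt,\qquad V(t)=\sum_i\big(\mathbf 1\{x_i\le t\}-\mathbf 1\{x_i'\le t\}\big).$$

The summands are i.i.d. and centered. Each is nonzero with probability at most $C(1+|t|)^{-1-\alpha}$. Indeed, either one of the normal variables $X^j_i-Q_i$ and $X'^j_i-Q_i$ exceeds $|t|/2$ in modulus, or $\Xi^0_i$ must lie in an interval of length $|X^j_i-X'^j_i|$ at distance at least $|t|/2$ from zero.

Since $V(t)$ is an integer, $\mathrm E|V|\le\min\{\mathrm EV^2,(\mathrm EV^2)^{1/2}\}\le(\mathrm EV^2)^\gamma$. As $(1+\alpha)\gamma>1$, integration gives $\mathrm E\|x-y\|_1=O(d^\gamma)=o(b)$. The other hypotheses of Step 1 also hold with probability tending to one.

Let $u_k$ be the probability that $\tilde N=k$, given the clean data and $\Xi^0$. Under this conditioning the $n$ noisy distances are independent. Changing one of their distribution functions uniformly by $\eta$ changes $u_k$ by at most $\eta$. By (11), redrawing the data outside $I$ therefore changes $u_k$ by $o(1)$ in $L^1$. Averaging over the redrawn values gives $\mathrm E|u_k-\bar u_k|\to0$, where
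$$\bar u_k=\mathrm E\big[u_k\mid Q,\Xi^0,(X^j_I)_{j\le n}\big].$$

**Step 3: Averaging over the query noise.** By exchangeability, $\mathrm E[\bar u_k\mid Q,\Xi^0]=1/n$. Take an independent copy of $\Xi^0$, giving $I'$ and $\bar u_k'$ on the same clean data. Given $Q$ and both noises, $\bar u_k$ and $\bar u_k'$ are independent when $I\cap I'=\emptyset$. Therefore
$$\mathrm E\Big(\mathrm E[\bar u_k\mid\text{clean data}]-\frac1n\Big)^2\le\mathbf P[I\cap I'\ne\emptyset]=O(d^{1-2\alpha\beta})\to0.$$
So $\mathbf P[\tilde N=k\mid\text{clean data}]\to1/n$ in $L^1$ for every $k$. This proves part a.

**Part b.** Since $2p<\alpha$, Lemma 2 applies. Let $Z,Z',Z''$ be independent standard normal variables, and let $\xi'$ be an independent copy of $\xi$. The covariance in that lemma is
$$\mathrm E\big[(|Z-Z''|^p-|Z'-Z''|^p)\,|Z-Z''+\xi-\xi'|^p\big].$$
Let $\chi$ be the characteristic function of $\xi$, which is real. Applying (7) to both factors, the covariance equals
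$$c_p^2\int_0^\infty\!\!\int_0^\infty\chi(v)^2e^{-u^2-v^2}\big(\cosh2uv-\cosh uv\big)\frac{du\,dv}{(uv)^{1+p}}>0.$$
Hence $r_p>0$ and $S_n(r_p)>1/n$. When the noise is scaled to zero, dominated convergence gives $\tilde h\to h$ in $L^2$, so $r_p\to1$. □

## 6 About the Choice of the Exponent

In the normal model, $p=2$ is the best exponent. Large exponents show how much stability a gain in contrast costs.

Let $G$ be a standard normal variable. By the central limit theorem of Lemma 2, $\sqrt d\,\Gamma$ converges in law to $\kappa_p$ times the gap between the two smallest of $n$ independent standard normal variables. Here
$$\kappa_p=\frac{\big(\sum_{k\ge2}a_k^2(1-2^{-k})\big)^{1/2}}{p\,\mathrm E|G|^p}=2^{p/2+o(p)}\qquad(p\to\infty),$$
by Stirling's formula. On the other hand, (6) and $1-\rho^k\le k(1-\rho)$ give, for $p\ge2$,
$$1-r_p\le\frac43(1-\rho)\,\frac{p^2\,\mathrm E|G|^{2p-2}}{\operatorname{Var}|G|^p}=O(p\sigma^2).$$

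So for fixed $n$, a gap of order $K/\sqrt d$ with $K$ large is compatible with stability close to 1 when $\sigma^2\log K$ is small. For $\sigma\le1$, Theorem 4 shows that a gap exceeding $K/\sqrt d$ with high probability forces stability close to $1/n$ when $\sigma^2\log K$ is large. The largest noise variance that such a gap can tolerate is therefore of order $1/\log K$.

Fractional exponents are justified by the tails of the noise. For normal data with Cauchy noise, however weak, every symmetric norm falls to chance level as $d\to\infty$. Any fixed $p<1/2$ keeps the NN with probability close to 1 when that noise is weak. By Corollary 1b, such a fractional norm is still not the best symmetric dissimilarity.

## 7 Conclusions

For i.i.d. coordinates with even densities and a fixed number of points, this paper shows that, as the dimension grows,

- under diffuse noise, the best stability of any symmetric dissimilarity is $S_n(\max(\rho_o^2,\rho_e))$;
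- for normal data and white Gaussian noise, the Euclidean distance attains this optimum;
- in that model, a norm-like distance falls to chance level exactly when its contrast is of larger order than $d^{-1/2}$; and
- for normal data and power-law noise of index below 2, all symmetric norms fall to chance level, while sufficiently small fractional exponents do not.

These results confirm, in these models, the suggestion of [1] that noise should decide the choice of distance. They do not cover dependent coordinates, masking noise that leaves some coordinates untouched, or the behavior of general norms at the boundary index $\alpha=2$.
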